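\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\def\kk{\mathbb{K}}
\def\NN{\mathbb{N}}
\def\ZZ{\mathbb{Z}}
\def\Oc{\mathcal{O}}
\def\Osft{\tilde{\mathcal{O}}}
\def\Sc{\mathcal{S}}
\def\eps{\varepsilon}
\def\tr{{\mathsf T}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ev}{ev}

\title{Multilevel Toeplitz matrices:\\ generators, reduction and solution in subquadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Toeplitz systems $T\,u=g$ of size $N$ with a fixed number $d$ of levels, over an arbitrary field and without genericity assumption. We show that a small family of particular solutions determines all the others up to a remainder in a space of small dimension. From this we obtain, for every $d$, an exact randomized solver using $\Oc(N^{2-\delta_d})$ arithmetic operations, with $\delta_d>0$. To our knowledge no such bound was known for $d\ge5$. For these $d$, recently announced bounds on rectangular matrix products allow any $\delta_d<4/(5d^2-4)$.

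For $d\ge2$ we also give an exact division formula: after a polynomial-time precomputation, each right-hand side costs $\Osft(N^{2-2/d})$ operations. For $d\ge3$, an exponent below $2-2/d$, with or without precomputation, would give a subquadratic solver of the same kind for all invertible sparse systems.
\end{abstract}

\section{Introduction}
Linear problems on polynomials in $d$ variables, such as the search for syzygies of bounded degree or for Pad\'e approximants, lead to matrices $(t_{\alpha-\beta})$ indexed by exponents $\alpha,\beta\in\NN^d$. These are the $d$-level Toeplitz matrices. When the exponents fill a box with $N$ points, the matrix depends on $\Oc(N)$ parameters and can be applied to a vector in $\Osft(N)$ operations. The cost of solving a system with it is much less well understood.

For one level, super-fast solvers, of cost $\Osft(N)$, go back to 1980 \cite{BA,Morf}. Khalil, Mourrain and Schatzman \cite{KMS} explain this by a division theorem: two particular solutions yield a basis of a module of syzygies, and every solution is a remainder modulo this basis. For two levels they construct a basis of eight syzygies out of three particular solutions. They leave open how to make the division efficient in that case, and they ask for super-fast solvers for several levels. Other descriptions of the inverse, for two and three levels, are given in \cite{Sak,RS}.

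Two general exact methods apply to $d$ levels. The first uses one level only. The displacement rank \cite{KKM} is $\Oc(N^{1-1/d})$, so the solvers of \cite{BJS,KN} cost $\Osft(N^{1+(\omega-1)(1-1/d)})$, where $\omega$ is the exponent of matrix multiplication. Once displacement generators of the inverse are known, a right-hand side costs $\Osft(N^{2-1/d})$. The second method, due to Wiedemann \cite{Wie,KS}, uses nothing but the fast product by a vector and costs $\Osft(N^2)$. Even with the recent bound $\omega\le9/4$ \cite{OAI,ABZ}, the first method stops being subquadratic at $d=5$, and from there on we know of no bound better than Wiedemann's.

In this paper we extend the division of \cite{KMS} to any number of levels, by allowing more generators. For a parameter $r$, we take at most $r^d$ particular solutions, whose right-hand sides are the monomials of a coarse lattice. Their polynomial combinations give every solution up to a remainder in a fixed space of dimension $\Oc(N/r)$. A block Krylov iteration removes this remainder with $\Osft(N/r)$ products by vectors, and rectangular matrix multiplication makes these products cheap. This leads to a randomized solver of cost $\Oc(N^{2-\delta_d})$, $\delta_d>0$, for every fixed $d$ and every field, singular systems included (Theorem \ref{th:main}). For $d\le4$ we claim no gain over the displacement method on a single system. However, for every $d\ge2$, repeating the reduction at all scales lowers the cost per right-hand side, after precomputation, to $\Osft(N^{2-2/d})$ (Theorem \ref{th:div}). Finally, for $d\ge3$, every sparse matrix of size $M$ can be encoded in a $d$-level Toeplitz matrix of size $\Osft(M^{d/(d-1)})$ (Theorem \ref{th:sparse}). So the exponent $2-2/d$ cannot be lowered, and no super-fast solver exists for $d\ge3$, unless sparse systems have subquadratic solvers.

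Several of our tools are borrowed. The recursion on Schur complements is that of \cite{BA,Morf}. Random Toeplitz multipliers, and their use for singular systems, come from \cite{KS}. Proposition \ref{pr:krylov} is a low-rank variant of the block Krylov method with structured projections \cite{Cop,EGGSV}. Keeping a few generators at each scale is in the spirit of the terse Gr\"obner bases of \cite{HL}. Reductions from sparse systems to other structured classes appear in \cite{KZ}.

Section 2 treats the multivariate Toeplitz case and Section 3 the sparse case.

Throughout, $\kk$ is a field and $d$ is fixed. Costs count operations in $\kk$, including the drawing of random elements, and $\Osft$ hides powers of $\log N$. We use fast polynomial arithmetic and the transposition principle freely \cite{GG,BCS}. Indices start at $0$. A vector of $\kk^a$ is identified with a polynomial in $z$ of degree $<a$. We write $Z$ for the multiplication by $z$ modulo $z^a$, $J_q$ for the projection on the first $q$ coordinates, and $[X,Y]=XY-YX$.

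From now on $\omega>2$ is any number such that $k\times k$ matrices can be multiplied in $\Oc(k^\omega)$ operations. A pair $(C,\eps)$ with $C\ge1$, $\eps>0$ is \emph{admissible} if a $k\times k$ matrix can be multiplied by a $k\times\lceil k^C\rceil$ matrix in $\Oc(k^{1+C+\eps})$ operations. We quote two results, both stated over every field.
\begin{itemize}
\item[(R1)] For every $\eps>0$ there is an admissible pair $(C,\eps)$ \cite{LR}.
\item[(R2)] The pair $(C,\eps)$ is admissible whenever $\eps>1/(4C)$; in particular any $\omega>9/4$ can be used (\cite[Theorem 1.2]{ABZ}; see \cite{Uz} for characteristic zero).
\end{itemize}
The second is from recent preprints. We need it only for the explicit value of $\delta_d$.

\section{Multivariate case}
Let $\mathcal B=\{\alpha\in\NN^d:\alpha_i<n_i\text{ for all }i\}$ and $N=n_1\cdots n_d$. A set $E\subset\mathcal B$ is a \emph{staircase} if $\alpha\in E$ and $0\le\alpha'\le\alpha$ (coordinatewise) imply $\alpha'\in E$.

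\begin{problem}\label{pb:main}
Given staircases $E,E'\subset\mathcal B$, the coefficients of $T=(t_{\alpha-\beta})_{\alpha\in E,\beta\in E'}$ and $g\in\kk^E$, compute the rank of $T$, and find $u$ with $T\,u=g$ or report that there is none.
\end{problem}

The usual $d$-level Toeplitz matrices correspond to $E=E'=\mathcal B$. Enlarging $N$ by a factor at most $2^d$, we assume that the $n_i$ are powers of two and that $n_d$ is the largest. We complete $T$ by zeros to an $N\times N$ matrix, and we number the points of $\mathcal B$ by
\[
[\alpha]=\alpha_1+n_1\alpha_2+\dots+n_1\cdots n_{d-1}\alpha_d .
\]
We also assume that $\kk$ has at least $N^5$ elements. Otherwise we work in an extension of degree $\Oc(\log N)$, which costs logarithmic factors. The rank is unchanged, and a $\kk$-linear projection of the extension onto $\kk$ maps solutions to solutions.

\subsection{Shifts and Toeplitz matrices}
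A \emph{scale} is a power of two $r\le n_d$. To a scale we attach $s_i=\max(1,n_i/r)$ and
\[
D=N/r,\qquad \Sc=\{[\mu]:0\le\mu_i<s_i\},\qquad
\Lambda=\{[\lambda]:\lambda\in\mathcal B,\ s_i\mid\lambda_i\}.
\]
Then $|\Lambda|\le r^d$ and $0\in\Sc\subset[0,D)$. For $j\ge1$, the set $j\Sc$ of sums of $j$ elements of $\Sc$ is contained in $[0,jD)$.

\begin{definition}
For a square matrix $A$ and $j\ge1$, let
\[
\nabla_j(A)=\sum_{\mu\in j\Sc}\im\,[Z^\mu,A],\qquad \Delta_j(A)=\dim\nabla_j(A).
\]
We call the numbers $\Delta_j(A)$ the \emph{defects} of $A$ at scale $r$.
\end{definition}

A defect is thus a displacement rank taken for many shifts at once. Note that $\nabla_j(A)\subset\nabla_{j+1}(A)$.

\begin{proposition}\label{pr:calc}
For matrices of size $a$, the following hold.
\begin{enumerate}
\item[(i)] $\Delta_j(A+B)$ and $\Delta_j(AB)$ are at most $\Delta_j(A)+\Delta_j(B)$. If $A$ is invertible, $\Delta_j(A^{-1})=\Delta_j(A)$.
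\item[(ii)] $\Delta_j(J_q)\le jD$, and $\Delta_j(\Theta)\le2jD$ for every one-level Toeplitz matrix $\Theta$.
\item[(iii)] Cut $A$ into four blocks of size $a/2$. Then $\Delta_j(A_{11})$ and $\Delta_j(A_{22})$ are at most $\Delta_j(A)+jD$. If $A$ and $A_{11}$ are invertible, the same bound holds for $A_{22}-A_{21}A_{11}^{-1}A_{12}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (i) follows from $[X,AB]=[X,A]B+A[X,B]$ and $[X,A^{-1}]=-A^{-1}[X,A]A^{-1}$.

Let $\mu<jD$, and let $W$ be the span of the first $jD$ unit vectors. The image of $[Z^\mu,J_q]$ is supported in $[q,q+jD)$. If $\Theta=(\theta_{i-i'})$, with $\theta$ extended by zero, then column $i'$ of $[Z^\mu,\Theta]$ lies in $W$ when $h=i'+\mu<a$. Otherwise it is congruent modulo $W$ to $(\theta_{i-h})_i$, and $h$ takes at most $jD$ values. This gives (ii).

For (iii), the diagonal blocks of $Z^\mu$ are the matrices $Z^\mu$ of size $a/2$, its upper right block is zero, and its lower left block $C_\mu$ has its image in $W$. The diagonal blocks of $[Z^\mu,A]$ are therefore $[Z^\mu,A_{11}]-A_{12}C_\mu$ and $[Z^\mu,A_{22}]+C_\mu A_{12}$. So $\nabla_j(A_{11})$ lies in the sum of $A_{12}W$ and a projection of $\nabla_j(A)$, and $\nabla_j(A_{22})$ in the sum of $W$ and a projection of $\nabla_j(A)$. The Schur complement is the inverse of the last diagonal block of $A^{-1}$.
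\end{proof}

\begin{proposition}\label{pr:T}
At every scale and for every $j$, the numbers $\Delta_j(T)$ and $\Delta_j(T^\tr)$ are at most $d(2^d+2)\,jD$.
\end{proposition}
\begin{proof}
The matrix $T^\tr$ has the same form as $T$, and the bound is trivial for $j>r$. Let $j\le r$ and $h_i=j(s_i-1)\le jn_i/r$. Every element of $j\Sc$ is some $[\mu]$ with $0\le\mu\le h$. Let $X^\mu$ send the unit vector $e_\beta$ to $e_{\beta+\mu}$ if $\beta+\mu\in\mathcal B$, and to $0$ otherwise. Let $W$ be spanned by the $e_\alpha$ with $\alpha\not\ge h$, so that $\dim W\le djD$. The rows of index $\alpha\ge h$ of $Z^{[\mu]}$ and $X^\mu$ agree. Hence the image of $[Z^{[\mu]}-X^\mu,T]$ lies in $W+TW$.

Put $\partial E=\{\alpha+\mu:\alpha\in E,\ 0\le\mu\le h\}\setminus E$. Thicken $E$ in one direction after another. All the sets obtained lie in the box of sides $2n_i$, and step $i$ adds at most $h_i$ points on each of at most $2^{d-1}N/n_i$ lines. Thus $|\partial E|\le d2^{d-1}jD$, and likewise for $E'$.

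For $\eta\in\NN^d$ let $c_\eta=(1_E(\alpha)\,t_{\alpha-\eta})_{\alpha\in\mathcal B}$, with $t$ extended by zero. Since $E$ is a staircase,
\[
TX^\mu e_\beta=1_{E'}(\beta+\mu)\,c_{\beta+\mu},\qquad
X^\mu Te_\beta\equiv1_{E'}(\beta)\,c_{\beta+\mu}
\]
modulo $W$ and the $e_\alpha$ with $\alpha\in\partial E\cap\mathcal B$. The two indicators differ only if $\beta+\mu\in\partial E'$. Therefore $\Delta_j(T)\le2\dim W+|\partial E|+|\partial E'|$.
\end{proof}

\subsection{Generators and reduction}
Let $a$ be a power of two with $D\le a\le N$, and let $\Lambda_a=\Lambda\cap[0,a)$. Each integer of $[0,a)$ is uniquely a sum $\lambda+\mu$ with $\lambda\in\Lambda_a$ and $\mu\in\Sc$. So each $g\in\kk^a$ can be written $g=\sum_{\lambda\in\Lambda_a}g_\lambda z^\lambda$, with polynomials $g_\lambda$ whose exponents lie in $\Sc$. Moreover $|\Lambda_a|=a/|\Sc|\le r^da/N$.

\begin{definition}
The \emph{generators} of a matrix $A$ of size $a$ are its columns $Az^\lambda$, $\lambda\in\Lambda_a$. They define the \emph{sampled matrix} $A^\sharp$ by
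\[
A^\sharp g=\sum_{\lambda\in\Lambda_a}g_\lambda\cdot(Az^\lambda)\bmod z^a .
\]
\end{definition}

\begin{proposition}\label{pr:sample}
We have $\im(A-A^\sharp)\subset\nabla_1(A)$ and $\nabla_j(A^\sharp)\subset\nabla_{j+1}(A)$.
\end{proposition}
\begin{proof}
The first inclusion is the identity $(A^\sharp-A)z^{\lambda+\mu}=[Z^\mu,A]z^\lambda$. For $\nu\in j\Sc$ we then have, modulo $\nabla_{j+1}(A)$,
\[
Z^\nu A^\sharp z^{\lambda+\mu}=Z^{\nu+\mu}Az^\lambda\equiv AZ^\nu z^{\lambda+\mu}\equiv A^\sharp Z^\nu z^{\lambda+\mu}.\qedhere
\]
\end{proof}

If $T$ is invertible and $A=T^{-1}$, the generators are the solutions $u_\lambda$ of $T\,u_\lambda=z^\lambda$. The three propositions above show that the remainder $T^{-1}g-\sum g_\lambda u_\lambda\bmod z^N$ lies in a space of dimension $\Oc(N/r)$ which does not depend on $g$. We now bound the cost of reducing many vectors together.

\begin{proposition}\label{pr:batch}
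Let $(C,\eps)$ be admissible and $b\ge|\Lambda_a|^C$. Given the generators of $A$, the product of $A^\sharp$ by an $a\times b$ matrix costs $\Osft(ab\,r^{d\eps})$ operations.
\end{proposition}
\begin{proof}
Let $k=|\Lambda_a|$ and write $Az^\lambda=\sum_{\lambda'}p_{\lambda'\lambda}z^{\lambda'}$ as above. We must compute the sums $\sum_\lambda p_{\lambda'\lambda}g_\lambda$ for $b$ vectors $g$, and then shift and add them. A polynomial with exponents in $\Sc$ is the image, under $x_i\mapsto z^{n_1\cdots n_{i-1}}$, of a polynomial of degree $<s_i$ in each $x_i$. We thus have to multiply a $k\times k$ matrix by a $k\times b$ matrix of such $d$-variate polynomials. Evaluation and interpolation on a grid with at most $2^d|\Sc|$ points cost $\Osft(kb|\Sc|)$. At each point, we cut the second factor into groups of $\lceil k^C\rceil$ columns and multiply in $\Oc(bk^{1+\eps})$ operations. Finally $k|\Sc|=a$ and $k\le r^d$.
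\end{proof}

\subsection{Elimination of the remainder}
Random elements are drawn independently and uniformly from a fixed set of $N^5$ elements of $\kk$. We call a property \emph{generic} if it holds as soon as some non-zero polynomial of degree $\Oc(a^3)$ in these elements does not vanish. By the Schwartz--Zippel lemma it fails with probability $\Oc(a^3/N^5)$. We denote by $\Theta^{(R)}$ the Toeplitz matrix of size $a$ with entries
\[
\Theta^{(R)}_{ii'}=\sum_{l=1}^Rc_l\,\xi_l^{\,i}\,\xi_l^{\,a-1-i'},
\]
where the $c_l,\xi_l$ are random. Its rank is at most $R$. Its entries are obtained in $\Osft(a+R)$ operations by expanding $\sum_lc_l/(1-\xi_lx)$.

\begin{lemma}\label{le:random}
Let $F$ have size $a$ and rank $\rho$.
\begin{enumerate}
\item[(i)] If $a-\rho\le R$, then $F+\Theta^{(R)}$ is generically invertible.
\item[(ii)] If $\Theta,\Theta'$ are independent copies of $\Theta^{(a)}$, the leading principal minors of $\Theta F\Theta'$ of orders $1,\dots,\rho$ are generically non-zero.
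\end{enumerate}
\end{lemma}
\begin{proof}
Let $W,W'$ be $a\times c$ matrices of rank $c\le R$. Then $\det(W'^\tr\Theta^{(R)}W)$ is a non-zero polynomial. Indeed, for $c_1=\dots=c_c=1$ and the other $c_l$ zero, it is the product of two determinants of the form $\det(w_i(\xi_l))$, with $w_1,\dots,w_c$ linearly independent polynomials.

For (i), let $W,W'$ be bases of $\ker F$ and $\ker F^\tr$. The determinant above is, up to a non-zero constant, the coefficient of $\tau^{a-\rho}$ in $\det(F+\tau\Theta^{(R)})$. For (ii), let $c\le\rho$ and let $V$ consist of the first $c$ columns of the identity. Choosing $W$ among the columns of $F$, we see that $V^\tr\Theta F$ has rank $c$ for some $\Theta$. Then $V^\tr\Theta F\Theta'V$ is invertible for some $\Theta'$. The entries of $\Theta^{(R)}$ have degree $<2a$, which gives the degree bounds.
\end{proof}

\begin{proposition}\label{pr:krylov}
Let $F$ have size $a$ and rank at most $R$, let $1\le b\le\min(a,R)$, and let $G$ be an $a\times b$ matrix with columns in $\im F$. Generically, a solution of $FX=G$ is obtained with $\Oc(R/b)$ products of $F$ by $a\times b$ matrices and $\Osft(Ra+Rb^{\omega-1})$ other operations.
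\end{proposition}
\begin{proof}
Let $\rho=\rank F$, which the algorithm need not know. We replace $F,G$ by $\Theta F\Theta',\Theta G$ as in Lemma \ref{le:random}(ii). As the rank is preserved, $\im F\Theta'=\im F$ and $\Theta$ is injective on $\im F$. So the new system is consistent, and a solution $X$ of it gives the solution $\Theta'X$ of the old one.

Let $m=\lceil R/b\rceil$, let $V$ consist of the first $b$ columns of the identity, and let $P$ have random entries at the positions $|i-i'|=b$ and zeros elsewhere. Put
\[
\mathcal K=\big(V,\ PFV,\ \dots,\ (PF)^{m-1}V\big),\qquad
\mathcal L^\tr=\big(V,\ P^\tr F^\tr V,\ \dots,\ (P^\tr F^\tr)^{m-1}V\big).
\]
We claim that $F\mathcal K$ generically has rank $\rho$. Specialize $P=Z^b\,\mathrm{diag}(1,\tau,\tau^2,\dots)$ over $\kk((\tau))$. We show that for $c\le\rho$ the span of the first $c$ columns of $\mathcal K$ has a basis matrix $Q_c$ over $\kk[[\tau]]$ with $Q_c\equiv\binom{I_c}{0}\bmod\tau$. This is clear for $c\le b$. Suppose it holds for $c$. The leading minor of order $c$ of $F$ is non-zero, so $FQ_c$ has the same column span as a matrix $\binom{I_c}{Y}$ over $\kk[[\tau]]$. After we apply the diagonal factor and normalize the columns, the entry $(i,l)$ with $i\ge c>l$ is multiplied by $\tau^{i-l}$. Shifting by $b$ and adjoining $V$ gives $Q_{c+b}$, if $c+b\le\rho$. In the end $FQ_\rho$ has rank $\rho$. The corresponding minor has degree at most $a^2$ in $P$, and the claim follows. By transposition, $\mathcal LF$ generically has rank $\rho$ too.

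Thus $\im F\mathcal K=\im F$ and $\mathcal L$ is injective on $\im F$. The system $\mathcal LF\mathcal K\,Y=\mathcal LG$ is therefore consistent, and each of its solutions gives a solution $X=\mathcal KY$. Its matrix is block Hankel, with blocks $H_i=V^\tr F(PF)^iV$, and its right-hand side has blocks $G_i=V^\tr(FP)^iG$. These blocks, and then $\mathcal KY$ by Horner's rule, take $\Oc(m)$ products by $F$ and by $P$.

It remains to find $Y$. Consider the module of the $(y,c,p)\in\kk[x]^{3b}$ such that
\[
\Big(\sum_{i\le2m-2}H_ix^i\Big)y-x^{m-1}\Big(\sum_{i<m}G_ix^i\Big)c-p\equiv0\bmod x^{2m-1},
\]
with the shifted degree $\max(\deg y,\ \deg c+m-1,\ \deg p+1)$. Its elements of shifted degree $\le m-1$ have constant $c$. Writing $y=\sum y_ix^{m-1-i}$, they correspond exactly to the solutions of $\mathcal LF\mathcal K\,(y_i)_i=\mathcal LGc$. A basis of this module, reduced for the shifted degree, is computed in $\Osft(b^\omega m)$ operations \cite{GJV,JNV}. By reducedness, the elements of shifted degree $\le m-1$ are combinations of the basis vectors of shifted degree $\le m-1$. Since every $c\in\kk^b$ occurs, the constant parts $c$ of these basis vectors span $\kk^b$. Constant combinations of them with $c$ running through the unit vectors give the columns of $Y$, in $\Oc(b^\omega m)$ operations.
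\end{proof}

\begin{corollary}\label{co:correct}
Let $A$ be invertible of size $a$, let $\rank(B-A^{-1})\le R$ and $1\le b\le\min(a,R)$. For an $a\times b$ matrix $G$, one generically obtains $A^{-1}G$ with $\Oc(R/b)$ products of $A$ and $B$ by $a\times b$ matrices and $\Osft(Ra+Rb^{\omega-1})$ other operations.
\end{corollary}
\begin{proof}
By Lemma \ref{le:random}(i), $B'=B+\Theta^{(R)}$ is invertible. The matrix $Q=I-AB'$ has rank at most $2R$, and $I-Q$ is invertible and commutes with $Q$. So $(I-Q)QX=QG$ is consistent, and Proposition \ref{pr:krylov} solves it. Then $AB'(G+QX)=(I-Q)G+QG=G$.
\end{proof}

\subsection{Construction of the generators}
We compute the generators of an inverse by block elimination. At each step the current matrix is replaced by a sampled one, so that its products have a cost nearly proportional to its own size. The errors have small rank, and Corollary \ref{co:correct} removes them before they accumulate.

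\begin{proposition}\label{pr:invert}
Let $\gamma\ge1$ be a constant integer, let $(C,\eps)$ be admissible, and let $r$ be a scale with $r^{dC+1}\le N$. Let $A_0$ be an invertible matrix of size $N$ which can be applied to a vector in $\Osft(N)$ operations, and such that $\Delta_j(A_0)\le\gamma jD$ for all $j$. Then $A_0^{-1}g$ can be computed, with failure probability $\Oc(N^{-2})$, in
\[
\Osft\Big(\frac Nr\big(N\,r^{d\eps}+r^{dC(\omega-1)}\big)\Big)
\]
operations.
\end{proposition}
\begin{proof}
Let $R=(\gamma+7\log_2r+1)(\log_2r+2)D=\Osft(D)$. We describe a recursive procedure. At depth $\ell\le\log_2r$, it receives the generators of an invertible matrix $A$ of size $a=N/2^\ell$ such that
\begin{equation}\label{eq:inv}
\Delta_j(A)\le(\gamma+7\ell)(j+\ell)D\quad\text{for all }j .
\end{equation}
It returns the generators of a sampled matrix $B$ with $\rank(B-A^{-1})\le3R$. At this depth, Corollary \ref{co:correct} is always used with $b=\lceil(r^da/N)^C\rceil$. Note that $|\Lambda_a|^C\le b\le D$.

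\begin{enumerate}
\item Put $\hat A=A^\sharp+\Theta^{(R)}$. If $a=D$, put $\tilde B=0$ and go to step 5.
\item Put $M=\Theta\hat A\Theta'$ as in Lemma \ref{le:random}(ii), and cut $M$ into blocks of size $a/2$. Compute the generators of $M_{11}$, and call the procedure on them to get $B_1$.
\item Compute the generators of $\Sigma=M_{22}-M_{21}M_{11}^{-1}M_{12}$, using Corollary \ref{co:correct} with $M_{11}$ and $B_1$. Call the procedure on them to get $B_2$.
\item Define, without expanding the product,
\[
\tilde B=\Theta'\begin{pmatrix}I&-B_1M_{12}\\0&I\end{pmatrix}
\begin{pmatrix}B_1&0\\0&B_2\end{pmatrix}
\begin{pmatrix}I&0\\-M_{21}B_1&I\end{pmatrix}\Theta .
\]
\item Compute the generators of $\hat A^{-1}$, using Corollary \ref{co:correct} with $\hat A$ and $\tilde B$. Return $B=(\hat A^{-1})^\sharp$.
\end{enumerate}

\emph{Correctness.} Suppose that all the generic properties hold. Proposition \ref{pr:sample} and \eqref{eq:inv} give $\rank(A-A^\sharp)\le R$. So $\hat A$ is invertible by Lemma \ref{le:random}(i), and
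\[
\rank(\hat A^{-1}-A^{-1})=\rank(\hat A-A)\le2R .
\]
The matrices $M$, $M_{11}$ and $\Sigma$ are then invertible. By Propositions \ref{pr:calc} and \ref{pr:sample},
\[
\Delta_j(\hat A)\le\Delta_{j+1}(A)+2jD,\qquad
\Delta_j(M_{11}),\ \Delta_j(\Sigma)\le\Delta_{j+1}(A)+7jD .
\]
Hence $M_{11}$ and $\Sigma$ satisfy \eqref{eq:inv} at depth $\ell+1$, and $\Delta_1(\hat A^{-1})=\Delta_1(\hat A)\le R$.

With $M_{11}^{-1}$ and $\Sigma^{-1}$ in place of $B_1$ and $B_2$, the formula of step 4 gives $\hat A^{-1}$. Each of the four substitutions is a change of rank at most $3R$, so $\rank(\tilde B-\hat A^{-1})\le12R$. This also holds when $a=D$. Steps 3 and 5 are therefore exact when the corollary is used with the rank bound $12R$. Finally $\rank(B-\hat A^{-1})\le\Delta_1(\hat A^{-1})\le R$, whence $\rank(B-A^{-1})\le3R$.

\emph{Cost.} Every matrix applied in one call is an expression of bounded length in Toeplitz matrices, coordinate projections and the three sampled matrices $A^\sharp,B_1,B_2$, whose generators are known. By Proposition \ref{pr:batch}, it is applied to $b$ vectors in $\Osft(ab\,r^{d\eps})$ operations. Apart from recursion, a call thus costs $\Osft(Da\,r^{d\eps}+Db^{\omega-1})$. There are $N/a$ calls of size $a$, and $(N/a)\,b^{\omega-1}=\Oc(r^{dC(\omega-1)})$ because $C(\omega-1)\ge1$. Summing over the depths gives the stated bound.

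We start the procedure on the generators of $A_0$, which cost $\Osft(r^dN)\subset\Osft(DN)$. A last use of Corollary \ref{co:correct} gives $A_0^{-1}g$. Each call needs $\Oc(1)$ generic properties, so the failure probability is $\Oc(\sum_a(N/a)\,a^3/N^5)=\Oc(N^{-2})$.
\end{proof}

The procedure can also be run when $A_0$ is singular. It stops with a failure if the last step of Proposition \ref{pr:krylov} is impossible, and its cost obeys the same bound in all cases.

\begin{theorem}\label{th:main}
Let $\kk$ be any field, let $d$ be fixed, and let $(C,\eps)$ be admissible with $\eps<1/d$. Problem \ref{pb:main} can be solved by a randomized algorithm, with error probability $\Oc(1/N)$, in $\Osft(N^{2-\delta})$ operations, where
\[
\delta=\frac{1-d\eps}{\max\{dC+1,\ dC(\omega-1)-d\eps\}}>0 .
\]
A returned solution is always correct. By {\rm(R1)}, such a pair exists for every $d$. By {\rm(R2)}, for $d\ge4$ the cost is $\Oc(N^{2-\delta_d})$ for every $\delta_d<4/(5d^2-4)$.
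\end{theorem}
\begin{proof}
Let $\sigma$ be the denominator of $\delta$, and let $r$ be the largest power of two with $r^\sigma\le N$. Then $r\le N^{1/d}\le n_d$ and $r^{dC+1}\le N$, and the cost in Proposition \ref{pr:invert} is $\Osft(N^2r^{d\eps-1})=\Osft(N^{2-\delta})$.

Let $\rho=\rank T$, take $\Theta,\Theta'$ as in Lemma \ref{le:random}(ii), and put
\[
F_q=J_q\Theta T\Theta'J_q+I-J_q\qquad(0\le q\le N).
\]
This matrix is invertible exactly when $q\le\rho$. It can be applied to a vector in $\Osft(N)$ operations, and $\Delta_j(F_q)=\Oc(jD)$ by Propositions \ref{pr:calc} and \ref{pr:T}. To test whether $q\le\rho$, we run Proposition \ref{pr:invert} on $F_q$ with a random right-hand side and check the answer. If $F_q$ is singular, a solution exists with probability at most $N^{-5}$. A binary search thus finds $\rho$.

We then compute $u=T^-g$, where
\begin{equation}\label{eq:ginv}
T^-=\Theta'F_\rho^{-1}J_\rho\Theta .
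\end{equation}
This vector satisfies $J_\rho\Theta(Tu-g)=0$, and $J_\rho\Theta$ is injective on $\im T$. So $Tu=g$ if and only if the system is consistent, and we check this equality.

For the last assertion take $C=d/2$, and let $\eps$ tend to $1/(2d)$ and $\omega$ to $9/4$. The numerator of $\delta$ tends to $1/2$. The denominator tends to $\max\{d^2/2+1,\ 5d^2/8-1/2\}$, which is its second term for $d\ge4$.
\end{proof}

With (R2) the cost is, for instance, $\Oc(N^{1.967})$ for five levels and $\Oc(N^{1.978})$ for six.

\subsection{Exact division}
Suppose now that $T$ is fixed and that right-hand sides arrive one at a time. We show that the remainder of a reduction is recovered by a second sampled matrix from a vector of half the length.

\begin{proposition}\label{pr:half}
Let $A$ have size $a$, a power of two with $a\le N$, and suppose that $\Delta_2(A)+2D\le a/2$. Then
\[
A=A^\sharp+XJ_{a/2}\Theta\,(A-A^\sharp),
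\]
where $\Theta$ is Toeplitz and $X$ is, up to the order of its rows and columns, the transpose of a sampled matrix.
\end{proposition}
\begin{proof}
Let $W=\sum_{\mu\in\Sc}z^\mu\nabla_1(A)$, the products being taken in $\kk[z]$. Its elements have degree $<a+D$. Modulo $z^a$ they lie in $\nabla_2(A)$, since $Z^\mu[Z^\nu,A]=[Z^{\mu+\nu},A]-[Z^\mu,A]Z^\nu$. So $m=\dim W\le\Delta_2(A)+D$.

Choose $\xi_1,\dots,\xi_m\in\kk$ such that evaluation at these points is injective on $W$, and put $\theta(f)=\sum_lf(\xi_l)$. The points are distinct, so the forms $f\mapsto\theta(z^if)$, $i<m$, are a basis of the dual of $W$. For each $\lambda\in\Lambda_a$ there is thus a polynomial $c_\lambda$ of degree $<m$ such that, for all $f\in W$, the coefficient of $z^{a-1-\lambda}$ in $f$ is $\theta(c_\lambda f)$. Taking $f=z^\mu w$, we get
\[
w_{a-1-\lambda-\mu}=\theta(z^\mu c_\lambda w)\qquad(w\in\nabla_1(A),\ \lambda\in\Lambda_a,\ \mu\in\Sc).
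\]
Here $\deg z^\mu c_\lambda<a/2$. So $w$, read backwards, is the image of the vector $(\theta(z^iw))_{i<a/2}$, completed by zeros, under the transpose of the sampled matrix with generators $c_\lambda$. These $a/2$ numbers, in reverse order, are the first coordinates of $\Theta w$ for a Toeplitz matrix $\Theta$. We have obtained $w=XJ_{a/2}\Theta w$ on $\nabla_1(A)$, a space which contains $\im(A-A^\sharp)$.
\end{proof}

\begin{theorem}\label{th:div}
Let $\kk$ be any field, $d\ge2$, and $T$ as in Problem \ref{pb:main}. One can construct, in expected polynomial time, a linear straight-line program of length $\Osft(N^{2-2/d})$ which maps every $g\in\im T$ to a solution of $T\,u=g$.
\end{theorem}
\begin{proof}
Let $A_0=T^-$ be given by \eqref{eq:ginv}. By Propositions \ref{pr:calc} and \ref{pr:T}, there is a constant $\gamma$ such that $A_0$ and $A_0^\tr$ have defects $\Delta_j\le\gamma jD$ at all scales. We construct matrices $A_\ell$ of size $a=N/2^\ell$ such that $A_\ell$ and $A_\ell^\tr$ have defects at most $(\gamma+5\ell)jD$ at all scales.

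Let $\Gamma=\gamma+5\log_2N+3$. Given $A_\ell$, let $r$ be the least power of two such that $(2\Gamma+2)N/r\le a/2$. Then $a=\Osft(N/r)$. If $r>N^{1/d}$, we stop and apply $A_\ell$ as a dense matrix, in $\Oc(a^2)=\Osft(N^{2-2/d})$ operations.

Otherwise Proposition \ref{pr:half} applies at scale $r$ to $A_\ell$ and gives a Toeplitz matrix $\Theta_1$. It applies also to $(J_{a/2}\Theta_1A_\ell)^\tr$, whose defects are at most $\Gamma jD$, and gives $\Theta_2$. Let $A_{\ell+1}$ be the leading block of size $a/2$ of $\Theta_1A_\ell\Theta_2^\tr$. It has the required defects by Proposition \ref{pr:calc}. Transpose the second identity and substitute it in the first. One product by $A_\ell$ is then reduced to one product by $A_{\ell+1}$ and $\Oc(1)$ products by Toeplitz matrices, sampled matrices and their transposes. Each of the latter takes at most $|\Lambda_a|$ polynomial products in degree $\Oc(a)$, and so costs
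\[
\Osft(r^da^2/N)=\Osft(Nr^{d-2})\subset\Osft(N^{2-2/d}).
\]
There are at most $\log_2N$ such steps. All the data are found, and the choice made in \eqref{eq:ginv} is checked, by dense linear algebra on matrices of polynomial size.
\end{proof}

\section{Sparse case}
In this section $d\ge3$, the field is arbitrary, and the $d$ coordinates are numbered modulo $d$. We reduce the following problem to a $d$-level Toeplitz system on a full cube.

\begin{problem}\label{pb:sparse}
Given an invertible matrix $A$ of size $M$ with $\Oc(M)$ non-zero entries, and $g\in\kk^M$, compute $A^{-1}g$.
\end{problem}

Wiedemann's method solves it in $\Osft(M^2)$ operations. We know of no exponent below $2$ for it, even after precomputation on $A$.

\subsection{Routing}
For a finite set $\Omega$, let $V_j$ be the set of the tuples $(\alpha_i)_{i\ne j}$ of elements of $\Omega$. For each $j$ and each $\alpha\in\Omega^d$, draw an arc from $(\alpha_i)_{i\ne j}\in V_j$ to $(\alpha_i)_{i\ne j+1}\in V_{j+1}$, with a weight $w_j(\alpha)\in\kk$. Let $W$ be the weighted adjacency matrix of this graph on the disjoint union of the $V_j$, with columns indexed by the origins of the arcs.

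\begin{proposition}\label{pr:route}
Let $A$ have size $M$ and $\Oc(M)$ non-zero entries. One can find $\Omega$, with $|\Omega|=\Osft(M^{1/(d-1)})$, and weights such that $\det(I-W)=\det A$ and such that $A^{-1}$, if it exists, is a submatrix of $(I-W)^{-1}$. The non-zero weights are found in time $\Osft(M)$.
\end{proposition}
\begin{proof}
Let $n$ be the least power of two such that $m=n^{d-1}$ is at least $M$ plus the number of non-zero entries of $I-A$. Complete $I-A$ by zeros to a matrix $Q$ of size $m$, indexed by $[0,n)^{d-1}$. A \emph{line matrix} in direction $i$ is a matrix whose non-zero entries link only indices which agree outside position $i$.

To apply $Q$, one copies each input once for each non-zero entry of its column, scales the copies, and adds them row by row. Copying by doubling and adding in pairs writes $Q$ as a product of $\Oc(\log m)$ permutation matrices and block diagonal matrices with $2\times2$ blocks. By the Bene\v s network \cite{Ben}, a permutation is a product of $2\log_2m-1$ permutations each of which changes only one prescribed bit of the index, and these are found in time $\Osft(m)$. So $Q$ is a product of $\Oc(\log^2m)$ line matrices. Inserting identities, we get $Q=Q_{h-1}\cdots Q_0$, where $h=\Oc(\log^2m)$ is a multiple of $d(d-1)$ and $Q_\tau$ has direction $\tau\bmod(d-1)$.

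Let $\Omega=[0,n)\times\ZZ/h\ZZ$; we call the two components the value and the label. For $\tau\in\ZZ/h\ZZ$, let the layer $\mathcal V_\tau\subset V_{\tau\bmod d}$ consist of the tuples whose coordinate $\tau-l$ has label $\tau-l$, for $1\le l\le d-1$. The layers are disjoint. We identify each with $[0,n)^{d-1}$ by putting the value of label $\sigma$ in position $\sigma\bmod(d-1)$. An arc from $\mathcal V_\tau$ to $\mathcal V_{\tau+1}$ erases the value of label $\tau-d+1$ and creates an arbitrary value of label $\tau$, in the same position. We can therefore give these arcs the entries of $Q_\tau$ as weights, and give weight $0$ to all other arcs. Then $W$ is block cyclic on the layers and zero elsewhere. Eliminating everything but $\mathcal V_0$ from $I-W$ uses a unipotent pivot block and leaves the Schur complement $I-Q=\mathrm{diag}(A,I)$.
\end{proof}

\subsection{Interpolation}
Over any field there are pairwise coprime non-constant polynomials $f_c$, $c\in\Omega$, which are prime to $x$ and have degree $\Oc(\log|\Omega|)$: take irreducible polynomials over the prime field. Let $q=\sum_c\deg f_c=\Osft(|\Omega|)$. Let $\chi_c$ be the polynomial of degree $\le q$ which is $1$ modulo $f_c$, and $0$ modulo $x$ and the other $f_{c'}$. Let $\ev_c(u)$ be the constant term of the remainder of $u$ by $f_c$. Then
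\begin{equation}\label{eq:ev}
\ev_c(1)=1,\qquad\ev_c(\chi_cu)=\ev_c(u),\qquad\ev_c(\chi_{c'}u)=0\quad(c'\ne c).
\end{equation}
Put $H=d^2q$ and define the Laurent polynomials
\[
t_j=\Big(\frac{x_{j+2}}{x_{j+1}}\Big)^{H}\sum_{\alpha\in\Omega^d}w_j(\alpha)
\prod_{i\ne j+1}\chi_{\alpha_i}(x_i)\sum_{e=1}^{(d-1)q}\ev_{\alpha_{j+1}}(x^e)\,x_{j+1}^{-e}.
\]
Let $\mathcal F$ be the union of the disjoint sets
\[
\mathcal F_j=\{p\in\NN^d:\ p_j=0,\quad1\le p_{j-l}\le lq\ \ (1\le l\le d-2),\quad1\le p_{j+1}-H\le(d-1)q\}.
\]
For a polynomial $u$ with exponents in $\mathcal F_j$, let $Uu$ be the part of $t_ju$ of degree $0$ in $x_{j+1}$. Its exponents lie in $\mathcal F_{j+1}$, so this defines an endomorphism $U$ of $\kk^{\mathcal F}$.

\begin{proposition}\label{pr:lift}
We have $\det(I-U)=\det(I-W)$. Moreover $\Phi U=W\Phi$ and $\Phi\Psi=I$, for linear maps $\Phi,\Psi$ which can be applied in $\Osft(q^d)$ operations. The $t_j$ are computed within the same bound.
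\end{proposition}
\begin{proof}
Write a polynomial with exponents in $\mathcal F_j$ as $x_{j+1}^H\,u$, and drop the factor $x_{j+1}^H$ from the notation. Then $u$ does not involve $x_j$, and
\[
Uu=\sum_{\alpha\in\Omega^d}w_j(\alpha)\prod_{i\ne j+1}\chi_{\alpha_i}(x_i)\cdot\ev_{\alpha_{j+1}}(u),
\]
where $\ev_{\alpha_{j+1}}$ acts on the variable $x_{j+1}$. For $\alpha\in V_j$, let $(\Phi u)_\alpha$ be obtained by applying $\ev_{\alpha_i}$ to the variable $x_i$ for all $i\ne j$. Let $\Psi$ send the unit vector of index $\alpha$ to $\prod_{i\ne j}\chi_{\alpha_i}(x_i)$. The relations $\Phi U=W\Phi$ and $\Phi\Psi=I$ follow from \eqref{eq:ev}.

In $U^{d-1}u$, each variable of $u$ undergoes some multiplications by polynomials $\chi_c$, followed by one form $\ev_{c'}$. By \eqref{eq:ev}, the result depends only on $\Phi u$. So $U$ is nilpotent on $\ker\Phi$ and induces $W$ on the quotient, which gives the determinant. The maps $\Phi$, $\Psi$ and $w_j\mapsto t_j$ are computed one variable at a time, by fast simultaneous reduction, its transpose, and fast Chinese remaindering.
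\end{proof}

\subsection{Construction of the Toeplitz matrix}
Let $L=2H$, $\mathcal B=[0,L)^d$ and $\mathbf 1=(1,\dots,1)$. Let $\Pi$ be the matrix of the translation by $\mathbf 1$ modulo $L$. Let $T'$ be the $d$-level Toeplitz matrix on $\mathcal B$ whose coefficients are those of $x_1\cdots x_d\sum_jx_j^{-L}t_j$. Then
\[
T=\Pi-T'=(I-Y)\,\Pi,\qquad Y=T'\,\Pi^{-1},
\]
and $T$ is a $d$-level Toeplitz matrix.

\begin{proposition}\label{pr:cycles}
We have $\det(I-Y)=\det(I-U)^2$. If this is non-zero, $(I-U)^{-1}$ is the diagonal block of $(I-Y)^{-1}$ on $\mathcal F$.
\end{proposition}
\begin{proof}
For $p\in\mathcal B$, let $\hat p$ be obtained by replacing the zero coordinates of $p$ by $L$. Then $Y_{p'p}$ is the coefficient of $x^{p'-\hat p}$ in $\sum_jx_j^{-L}t_j$. We draw an arc \emph{of type $j$} from $p$ to $p'$ when $p'=\hat p-Le_j+v$ for an exponent $v$ of $t_j$. Such an exponent satisfies
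\[
1\le v_i\le q\ \ (i\ne j+1,j+2),\qquad1\le v_{j+2}-H\le q,\qquad1\le-v_{j+1}-H\le(d-1)q .
\]
In particular $\sum_iv_i\le dq$, and an arc of type $j$ leaves $p$ only if $\hat p_j\ge L-q$.

The arcs leaving $\mathcal F_j$ thus have type $j$. They end in $\mathcal F_{j+1}$, or at a point with all coordinates in $[1,H+dq]$. No arc leaves such a point, since $H+dq<L-q$. So the block of $Y$ on $\mathcal F$ is $U$, and a path which leaves $\mathcal F$ stops at once.

The involution $\iota(p)=L\mathbf 1-\hat p$ satisfies $\iota(p)-\widehat{\iota(p')}=p'-\hat p$. It therefore reverses the arcs, and preserves their types and the corresponding entries of $Y$. The set $\iota(\mathcal F)$ is disjoint from $\mathcal F$, and the block of $Y$ on it is $U^\tr$. A cycle which meets one of these two sets stays in it. Both assertions follow if we prove that every cycle meets $\mathcal F$ or $\iota(\mathcal F)$.

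Run through a cycle periodically. Two consecutive arcs never have the same type $j$, since coordinate $j+2$ would increase by more than $L$. Let $p$ be a point of the cycle with $p_i=0$; we call it a boundary point. An arc of type other than $i-1$ and $i$ adds a positive amount to coordinate $i$ of $\hat p$, so it can neither enter nor leave a point whose coordinate $i$ is zero. The two arcs at $p$ thus have the types $i-1$ and $i$. As $d\ge3$, this determines $i$, so $p$ has exactly one zero coordinate. We call $p$ \emph{ascending} if the arc of type $i-1$ comes first, and \emph{descending} otherwise.

The point following $p$ has coordinate $i$ equal to $v_i\ge1$ or to $L+v_i\ge H-dq>0$. If it were a boundary point of the other kind, its zero coordinate would be $i$. So consecutive boundary points are of the same kind.

Suppose that there are $d$ consecutive ascending points, the last one having its zero in coordinate $j$. For $1\le l\le d-1$, coordinate $j-l$ was zero $l$ steps earlier. It is now the sum of $l$ numbers from $[1,q]$, plus $H$ if $l=d-1$. So the last point is in $\mathcal F_j$. By symmetry, a cycle with $d$ consecutive descending points meets $\iota(\mathcal F)$.

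In the remaining case, let the cycle have $k$ points, of which $k'$ are not boundary points. Then $k'\ge k/d$. Summing all coordinates of $p'-\hat p=-Le_j+v$ along the cycle gives $-L(k-k')\le-Lk+kdq$. Hence $L\le d^2q$, a contradiction.
\end{proof}

\begin{theorem}\label{th:sparse}
Let $\kk$ be any field, $d\ge3$, and let $A$ have size $M$ and $\Oc(M)$ non-zero entries. There is a $d$-level Toeplitz matrix $T$ of size $N=\Osft(M^{d/(d-1)})$, computable in $\Osft(N)$ operations, such that $\det T=\pm(\det A)^2$. If $A$ is invertible, $A^{-1}g$ is obtained from the solution of one system with matrix $T$ and $\Osft(N)$ further linear operations.
\end{theorem}
\begin{proof}
We have $N=L^d=\Osft(|\Omega|^d)$ and $(I-Y)^{-1}=\Pi\,T^{-1}$. Proposition \ref{pr:lift} gives $(I-W)^{-1}=\Phi(I-U)^{-1}\Psi$. It remains to combine this with Propositions \ref{pr:route} and \ref{pr:cycles}.
\end{proof}

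\begin{corollary}
Let $d\ge3$ and $1\le e<2-2/d$. If invertible $d$-level Toeplitz systems over $\kk$ can be solved in $\Osft(N^e)$ operations, then Problem \ref{pb:sparse} can be solved in $\Osft(M^{ed/(d-1)})$ operations, and $ed/(d-1)<2$. The same implication holds for the cost per right-hand side after precomputation on the matrix.
\end{corollary}

\section{Conclusions}
Reduction by particular solutions extends to Toeplitz matrices with any fixed number of levels, once these solutions are taken on a coarse lattice and a remainder of small dimension is allowed. It gives a subquadratic randomized solver over every field and, for $d\ge2$, an exact division of cost $\Osft(N^{2-2/d})$ after precomputation. For $d\ge3$ the latter exponent is optimal, provided that the inverses of sparse matrices cannot be applied with an exponent below $2$.

For a single system a gap remains. If the exponent $2$ is optimal for sparse systems, and with (R2), the best saving $\delta_d$ lies between $4/(5d^2-4)$ and $2/d$ for $d\ge4$. We do not know its true order in $d$. Our results also do not decide whether two-level systems have a super-fast solver without precomputation.

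\end{document}
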